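\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\meas}{meas}

\title{Steepest Descent Curves of DC Functions: Existence in the Plane and Breakdown in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether one can descend a difference-of-convex (DC) function along a curve whose velocity at almost every
moment is a direction of steepest descent given by the quasidifferential. The known existence theorems for general DC
functions concern relaxations of this equation. We show that the answer for the equation itself depends on the
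dimension. In the plane a steepest descent curve starts from every point, except possibly the strict local maxima at
which the directional derivative is a negative multiple of the norm. If the function is bounded below, the curve exists
for all time. An example of a concave function shows that the exception is real. In dimension three and higher there is
a piecewise $C^\infty$ function, arbitrarily close to a linear one in the Lipschitz seminorm, that has no steepest
descent curve of duration one at all. Nevertheless, in every dimension almost every point is the origin of a unique
steepest descent curve on a short time interval. As an application, we show that metrically regular DC equations can
always be solved locally by steepest descent of the residual if and only if there are at most two unknowns.
\end{abstract}

\section{Introduction}

A quasidifferential gives explicit formulas for the rate and the directions of steepest descent of a nonsmooth function
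\cite{DemRub}. Dolgopolik \cite{Dolgopolik} combined the formula for the rate with Ioffe's slope criterion \cite{Ioffe}
to characterize metric regularity in terms of quasidifferentials. Roughly speaking, a mapping $F$ is metrically regular
if and only if the residual $|F(\cdot) - y|$ has a uniformly steep direction of descent at every nearby point that is not
a solution. He also gave an example in which quasidifferentials detect a descent direction that is missed by optimality
conditions based on several standard subdifferentials. These results concern one point at a time. They lead one to ask
whether the steepest descent directions can be \textit{followed}, that is, whether there is a curve that uses one of
them at almost every moment.

Such curves are the curves of maximal slope of De Giorgi, Marino and Tosques \cite{DGMT}. They exist for convex
functions \cite{Brezis} and, more generally, under assumptions that include lower semicontinuity of the slope
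\cite{AGS}. See \cite{DaniilidisSalas} for a class of quasiconvex functions. The slope of a DC function $f = f_1 - f_2$
need not be lower semicontinuous, and the existence theorems that cover all such functions relax the problem. Bressan,
Cellina and Colombo \cite{BCC} and Cellina and Staicu \cite{CellinaStaicu} solve the inclusion
$\dot{x} \in - \partial f_1(x) + H(x)$ with an outer semicontinuous $H \subset \partial f_2$. Rossi and Savar\'e
\cite{RossiSavare} use the limiting subdifferential. Drusvyatskiy, Ioffe and Lewis \cite{DIL} construct curves of
near-maximal slope and point out that these need not be curves of steepest descent. The difference is easy to see for
$f(x) = - x_1 - \max\{ x_2, 0 \}$. The curve $x(t) = (t, 0)$ solves the relaxed problems, but it runs along a ridge with
slope $1$, while slope $\sqrt{2}$ is available at each of its points.

The main goal of this paper is to determine whether such ridges can always be avoided. We prove that in the plane they
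can. A DC function of two variables has a steepest descent curve from every point that is not a strict local maximum of
a special type, and the curve can be continued until it leaves every bounded set. At the exceptional maxima existence may
fail even for concave functions. In dimension three the theory breaks down. We construct a function without critical
points, locally obtained from finitely many $C^\infty$ functions by taking maxima and minima, \textit{none} of whose
steepest descent curves can be continued for one unit of time. What remains true in all dimensions is local
well-posedness almost everywhere. Outside a set of initial points of measure $O(\tau)$, all the relaxed problems above have
one and the same solution on $[0, \tau]$, and it is a true steepest descent curve. To the best of our knowledge, none of
these statements was known. Our counterexamples are not semi-algebraic and do not bear on the conjecture about
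semi-algebraic functions in \cite[Remark~3.8]{DIL}.

Section~\ref{Sect_Prelim} describes steepest descent curves in terms of quasidifferentials. The two existence theorems
are proved in Section~\ref{Sect_Existence}, and the two counterexamples are constructed in
Section~\ref{Sect_Nonexistence}. In Section~\ref{Sect_MetricReg} we apply these results to metrically regular equations.

\section{Quasidifferentials and Steepest Descent}
\label{Sect_Prelim}

The space $\mathbb{R}^n$ carries the Euclidean norm $|\cdot|$. We write $B(x, r)$ for the closed ball and $\meas$ for
the Lebesgue measure. A function $f \colon \mathbb{R}^n \to \mathbb{R}$ is \textit{DC} if $f = f_1 - f_2$ with finite
convex $f_1$ and $f_2$. Locally DC functions are DC, and compositions of mappings with DC components have DC components
\cite{Hartman}. We call a function \textit{piecewise smooth} if near every point it is obtained from finitely many
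$C^\infty$ functions by finitely many operations of addition, maximum and minimum. Such functions are DC, and their
directional derivatives are piecewise linear.

A DC function has the quasidifferential
$\mathscr{D} f(x) = [\underline{\partial} f(x), \overline{\partial} f(x)] = [\partial f_1(x), - \partial f_2(x)]$.
Its directional derivative and its \textit{quasidifferential sum} are
$$
  f'(x, h) = \max_{v \in \partial f_1(x)} \langle v, h \rangle - \max_{v \in \partial f_2(x)} \langle v, h \rangle,
  \qquad [\mathscr{D} f(x)]^+ = \partial f_1(x) - \partial f_2(x).
$$
The \textit{strong slope} of $f$, or its rate of steepest descent, equals
$$
  |\nabla f|(x) = \max_{|h| \le 1} \big( - f'(x, h) \big)
  = \max_{w \in \overline{\partial} f(x)} d\big( 0, \underline{\partial} f(x) + w \big)
$$
(see \cite{DemRub,Dolgopolik}). The \textit{face} of a compact convex set \textit{exposed by} a vector $h$ is the set of
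its points at which $\langle \cdot, h \rangle$ is maximal. We use the following consequence of the monotonicity and
closedness of $\partial f_i$ (cf.~\cite[Theorem~24.6]{Rockafellar}).

\begin{enumerate}
\item[(F)] If $x_k \to x$, $x_k \ne x$, $(x_k - x)/|x_k - x| \to h$ and $v_k \in \partial f_i(x_k)$, then the sequence
$\{ v_k \}$ is bounded and its cluster points lie in the face of $\partial f_i(x)$ exposed by $h$.
\end{enumerate}

\begin{definition}
A locally absolutely continuous curve $x(\cdot)$, defined on an interval of positive length, is a \textit{steepest
descent curve} of $f$ if for a.e. $t$ one has
$$
  |\dot{x}(t)| = |\nabla f|(x(t)), \qquad \frac{d}{dt} f(x(t)) = - |\nabla f|(x(t))^2.
$$
The length of the interval is called the \textit{duration} of the curve.
\end{definition}

Thus the curve moves in a direction of steepest descent with speed equal to the slope. It may rest only at points
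satisfying the quasidifferential necessary condition for a minimum, $|\nabla f|(x) = 0$.

Given an arbitrary locally absolutely continuous curve, call $t$ \textit{regular} if $\dot{x}(t)$ exists and the
function $\langle \cdot, \dot{x}(t) \rangle$ is constant on each of the sets $\partial f_1(x(t))$ and
$\partial f_2(x(t))$. At a regular time, for all $\lambda \in \mathbb{R}$, $h \in \mathbb{R}^n$ and
$v \in [\mathscr{D} f(x)]^+$ one has
\begin{equation} \label{Splitting}
  f'(x, \lambda \dot{x} + h) = \lambda \langle v, \dot{x} \rangle + f'(x, h).
\end{equation}

\begin{proposition} \label{Prp_Characterization}
Almost every $t$ is regular. The curve $x(\cdot)$ is a steepest descent curve of $f$ if and only if for a.e. $t$
\begin{equation} \label{DescentIneq}
  f'(x(t), h) \ge - \langle \dot{x}(t), h \rangle \quad \forall h \in \mathbb{R}^n,
\end{equation}
or equivalently $- \dot{x}(t) \in \underline{\partial} f(x(t)) + w$ for \textup{every}
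$w \in \overline{\partial} f(x(t))$.
\end{proposition}

\begin{proof}
For a.e. $t$ the functions $x(\cdot)$ and $f_i(x(\cdot))$ are differentiable at $t$. Then
$f_i'(x, \dot{x}) = \frac{d}{dt} f_i(x) = - f_i'(x, - \dot{x})$, so $t$ is regular and
$\frac{d}{dt} f(x) = f'(x, \dot{x})$. Fix such a $t$.

If \eqref{DescentIneq} holds, then $|\nabla f|(x) \le |\dot{x}|$. Taking $h = \pm \dot{x}$ gives
$f'(x, \dot{x}) = - |\dot{x}|^2$, and hence $|\nabla f|(x) = |\dot{x}|$.

Conversely, suppose that these two equalities hold. If $\dot{x} = 0$, then \eqref{DescentIneq} is immediate. Otherwise,
for $h \perp \dot{x}$ and $\lambda > 0$ one has
$$
  - |\dot{x}|^2 + \lambda f'(x, h) = f'(x, \dot{x} + \lambda h) \ge - |\dot{x}| \sqrt{|\dot{x}|^2 + \lambda^2 |h|^2}.
$$
Letting $\lambda \to 0$ gives $f'(x, h) \ge 0$, which together with \eqref{Splitting} yields \eqref{DescentIneq}.
Finally, comparison of support functions shows that \eqref{DescentIneq} means
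$\partial f_2(x) \subset \dot{x} + \partial f_1(x)$.
\end{proof}

In particular, every steepest descent curve solves the \textit{relaxed inclusion}
\begin{equation} \label{Relaxed}
  - \dot{x}(t) \in [\mathscr{D} f(x(t))]^+ \quad \text{for a.e. } t.
\end{equation}
The right-hand side is outer semicontinuous with compact convex values, so \eqref{Relaxed} has a local solution from
every point \cite[Chapter~2]{AubinCellina}. Proposition~\ref{Prp_Characterization} also shows that a variable on which
$f$ does not depend is constant along steepest descent curves. Hence adding such variables does not affect existence.

The following classical function explains why we work with DC functions rather than with all quasidifferentiable ones.

\begin{example}
Let $f(x) = x + 2 x^2 \sin(1/x)$ for $x \ne 0$ and $f(0) = 0$. This function has an outer semicontinuous
quasidifferential mapping, namely $\mathscr{D} f(x) = [\{ f'(x) \}, \{ 0 \}]$ for $x \ne 0$ and
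$\mathscr{D} f(0) = [[-1, 3], [-2, 2]]$. It is not monotone on any one-sided neighbourhood of zero, so a curve along
which $f$ does not increase cannot leave zero. Since $|\nabla f|(0) = 1$, no steepest descent curve starts at zero.
\end{example}

\section{Existence of Steepest Descent Curves}
\label{Sect_Existence}

In this section we first treat all initial points in the plane, and then almost all initial points in an arbitrary
dimension.

\subsection{Functions of Two Variables}

\begin{definition}
A point $x \in \mathbb{R}^2$ is a \textit{round peak} of a DC function $f$ if there is $c > 0$ such that
$f'(x, h) = - c |h|$ for all $h$, that is, if $\partial f_2(x) = \partial f_1(x) + B(0, c)$.
\end{definition}

A round peak is a strict local maximum, so there are at most countably many of them. Piecewise smooth functions have no
round peaks, and neither do functions that depend on only one of the two variables.

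Below we write $\xi(\theta) = (\cos \theta, \sin \theta)$, so that $\xi(\theta)$ and $\xi'(\theta)$ form an orthonormal
basis.

\begin{theorem} \label{Thrm_Plane}
Let $f$ be a DC function on $\mathbb{R}^2$, and suppose that $x_0$ is not a round peak of $f$. Then there is a steepest
descent curve $x \colon [0, T) \to \mathbb{R}^2$ with $x(0) = x_0$ such that either $T = + \infty$ or
$|x(t)| \to \infty$ as $t \to T$. If $f$ is bounded below or Lipschitz continuous, then $T = + \infty$.
\end{theorem}

\begin{proof}
Steps 1--5 prove local existence. If $|\nabla f|(x_0) = 0$, the constant curve is a steepest descent curve. So assume
that $|\nabla f|(x_0) > 0$, and let $x_0 = 0$.

\textit{Step 1: a sector with inward pointing sides.}
Put $\varphi_i(\theta) = f_i'(0, \xi(\theta))$ and $\varphi = \varphi_1 - \varphi_2$. The function $\varphi$ is
Lipschitz continuous and periodic, and it attains a negative minimum at some $\theta_0$. It is not constant, because the
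origin is not a round peak. Choose $\kappa > 0$ with $\min \varphi < - 2 \kappa < \max \varphi$. The component of the
set $\{ \varphi < - 2 \kappa \}$ that contains $\theta_0$ is a bounded interval, and $\varphi = - 2 \kappa$ at its ends.
Hence this interval contains points $a < \theta_0 < b$ at which both $\varphi_i$ are differentiable and
$\varphi'(a) < 0 < \varphi'(b)$.

If $v$ lies in the face of $\partial f_i(0)$ exposed by $\xi(b)$, then the function
$\varphi_i - \langle v, \xi(\cdot) \rangle$ is nonnegative and vanishes at $b$. So this face is the single point
$\varphi_i(b) \xi(b) + \varphi_i'(b) \xi'(b)$. The same is true at $a$.

Put $P(u, y) = e^u \xi(y)$. By (F), for $p \in [\mathscr{D} f(P(u, y))]^+$ one has
$\langle p, \xi(y) \rangle \to \varphi(y)$ as $u \to - \infty$, uniformly in $p$ and in $y \in [a, b]$. For $y = a$ and
$y = b$ one also has $\langle p, \xi'(y) \rangle \to \varphi'(y)$. Consequently, there are $u_0$ and $M > 0$ such that
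for all $(u, y) \in \Pi = (- \infty, u_0] \times [a, b]$ and all $p \in [\mathscr{D} f(P(u, y))]^+$
\begin{equation} \label{Sector}
  \langle p, \xi(y) \rangle \le - \kappa, \qquad
  \sigma(p, y) := \frac{\langle p, \xi'(y) \rangle}{\langle p, \xi(y) \rangle} \in [-M, M],
\end{equation}
and moreover $\sigma(p, y) > 0$ if $y = a$, while $\sigma(p, y) < 0$ if $y = b$.

\textit{Step 2: one-sided direction fields.}
For $(u, y) \in \Pi$ consider the face of $\partial f_i(P(u, y))$ exposed by $\pm \xi'(y)$, and let $p_i^{\pm}(u, y)$ be
the point of this face at which $\langle \cdot, \xi(y) \rangle$ is maximal. Define
$$
  p^{\pm} = p_1^{\pm} - p_2^{\pm}, \qquad \sigma^{\pm}(u, y) = \sigma(p^{\pm}(u, y), y).
$$
These are Borel functions, since the coordinates of $p_i^{\pm}$ are iterated directional derivatives of $f_i$.

Let $y \colon (- \infty, u_0] \to [a, b]$ be Lipschitz continuous, and put $\gamma(u) = P(u, y(u))$. Then
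$\gamma' = e^u (\xi + y' \xi')$, and the vector $\nu = \xi' - y' \xi$ is orthogonal to $\gamma'$. Let $u$ be a regular
time of $\gamma$. Then each set $\partial f_i(\gamma(u))$ is a segment, possibly degenerate, parallel to $\nu$. Since
$\langle \nu, \xi' \rangle = 1$, its faces exposed by $\pm \xi'$ and by $\pm \nu$ are one and the same single point
$p_i^{\pm}$. Therefore (F) gives
\begin{equation} \label{OneSided}
  \lim_{z \uparrow y(u)} \sigma^-(u, z) = \sigma^-(u, y(u)), \qquad
  \lim_{z \downarrow y(u)} \sigma^-(u, z) = \sigma^+(u, y(u)),
\end{equation}
where the limits are taken within $[a, b]$. In addition,
\begin{equation} \label{NormalDeriv}
  f'(\gamma, \pm \nu) = \pm \langle p^{\pm}, \nu \rangle = \pm \langle p^{\pm}, \xi \rangle (\sigma^{\pm} - y').
\end{equation}
We shall find a function $y$ such that
\begin{equation} \label{Goal}
  \sigma^+(u, y(u)) \le y'(u) \le \sigma^-(u, y(u)) \quad \text{for a.e. } u \le u_0.
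\end{equation}

\textit{Step 3: the greatest subsolution.}
Let $\mathcal{Y}$ be the set of all $M$-Lipschitz functions $y \colon (- \infty, u_0] \to [a, b]$ that satisfy the second
inequality in \eqref{Goal}. It contains the constant $a$. It is closed under pointwise maxima of pairs, because two
Lipschitz functions have equal derivatives a.e. on the set where they coincide. Let $\overline{y}$ be the pointwise
supremum of $\mathcal{Y}$. This function is $M$-Lipschitz. Using a countable dense set of arguments, one finds a
nondecreasing sequence $y_k \in \mathcal{Y}$ that converges to $\overline{y}$ pointwise.

By the first equality in \eqref{OneSided}, applied to $\overline{y}$, one has
$\sigma^-(u, y_k(u)) \to \sigma^-(u, \overline{y}(u))$ for a.e. $u$. Passing to the limit in the inequalities
$$
  y_k(u_2) - y_k(u_1) \le \int_{u_1}^{u_2} \sigma^-(u, y_k(u)) \, du \qquad (u_1 < u_2 \le u_0),
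$$
we obtain $\overline{y} \in \mathcal{Y}$.

\textit{Step 4: the function $\overline{y}$ satisfies the first inequality in \eqref{Goal}.}
Almost everywhere on the set $\{ \overline{y} = b \}$ one has $\overline{y}' = 0 > \sigma^+$. Suppose that the inequality
fails on a subset of $\{ \overline{y} < b \}$ of positive measure. For $\varepsilon > 0$ let $E$ be the set of all
$u < u_0$ at which $\overline{y}'(u)$ exists, $\overline{y}(u) + \varepsilon \le b$, and
\begin{equation} \label{Room}
  \sigma^-(u, z) \ge \overline{y}'(u) + \varepsilon \quad
  \forall z \in (\overline{y}(u), \overline{y}(u) + \varepsilon].
\end{equation}
The complement of $E$ is a projection of a Borel set, so $E$ is Lebesgue measurable. By the second equality in
\eqref{OneSided}, $\meas E > 0$ for a sufficiently small $\varepsilon$.

Let $u_1 \in E$ be a density point of $E$. Choose $u_2 \in (u_1, u_0)$ such that
$u_2 - u_1 \le \min\{ 1, \varepsilon / M \}$ and
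\begin{equation} \label{Density}
  \varepsilon \meas([u_1, u] \cap E) > 2 M \meas([u_1, u] \setminus E) \quad \forall u \in (u_1, u_2].
\end{equation}
Define a Lipschitz function $z$ on $[u_1, u_0]$ by $z(u_1) = \overline{y}(u_1)$ and
$$
  z' = \overline{y}' + \varepsilon \ \text{ on } E \cap [u_1, u_2], \qquad z' = - M \ \text{ elsewhere}.
$$
By \eqref{Sector} and \eqref{Room} one has $|z'| \le M$. Hence $z \le \overline{y}(u_1) + M (u_2 - u_1) \le b$. By
\eqref{Density}, $0 < z - \overline{y} \le \varepsilon$ on $(u_1, u_2]$. It follows that $z' \le \sigma^-(u, z)$ a.e. on
the set $\{ z > \overline{y} \}$. On $E \cap (u_1, u_2]$ this is \eqref{Room}, and elsewhere it follows from
$\sigma^- \ge - M$.

Thus the function equal to $\overline{y}$ for $u \le u_1$ and to $\max\{ \overline{y}, z \}$ for $u \ge u_1$ belongs to
$\mathcal{Y}$. It exceeds $\overline{y}$ at $u_2$, which is a contradiction. So $y = \overline{y}$ satisfies
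\eqref{Goal}.

\textit{Step 5: time parametrization.}
Let $\gamma(u) = P(u, \overline{y}(u))$. By \eqref{Sector}, \eqref{NormalDeriv} and \eqref{Goal}, for a.e. $u$ one has
$f'(\gamma, \pm \nu) \ge 0$, that is, $\langle p^-, \nu \rangle \le 0 \le \langle p^+, \nu \rangle$. Hence the segment
$[p^-, p^+] \subset [\mathscr{D} f(\gamma)]^+$ contains a vector $q$ orthogonal to $\nu$. By \eqref{Sector},
$q = - \lambda \gamma' / |\gamma'|$ with $\lambda \ge \kappa$. The function
$\lambda = - (f \circ \gamma)' / |\gamma'|$ is measurable and bounded. Decomposing $h$ along $\gamma'$ and $\nu$ and
applying \eqref{Splitting} with $v = q$, we obtain
$$
  f'(\gamma, h) \ge \langle q, h \rangle \quad \forall h \in \mathbb{R}^2.
$$
Put $t(u) = \int_{- \infty}^u |\gamma'| / \lambda$. The derivative $t'(u)$ lies between two positive multiples of $e^u$.
So the formulas $x(0) = 0$ and $x(t(u)) = \gamma(u)$ define a Lipschitz curve on $[0, t(u_0)]$ with $\dot{x} = - q$ a.e.
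By Proposition~\ref{Prp_Characterization} it is a steepest descent curve.

\textit{Step 6: continuation.}
By Zorn's lemma there is a steepest descent curve $x \colon [0, T) \to \mathbb{R}^2$ starting at $x_0$ that has no proper
extension. Suppose that $T < + \infty$ and $x(t)$ has a cluster point $\overline{x}$ as $t \to T$. The speed is bounded
while the curve is in $B(\overline{x}, 1)$, so $x(t) \to \overline{x}$. Also $f(x(t)) \ge f(\overline{x})$ for all $t$.

If $\overline{x}$ were a round peak, this inequality would force $x(t) = \overline{x}$ for all $t$ close to $T$. That is
impossible, since the slope at a round peak is positive. Hence local existence at $\overline{x}$ extends the curve, a
contradiction.

Finally, if $f$ is Lipschitz continuous, the speed is bounded. If $f$ is bounded below, then
$\int_0^T |\dot{x}|^2 \le f(x_0) - \inf f$. In both cases the curve is bounded on bounded time intervals, so
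$T = + \infty$.
\end{proof}

\begin{remark}
Steps 3 and 4 adapt Perron's method for discontinuous scalar differential equations, as developed by Goodman
\cite{Goodman}, Biles and Binding \cite{BilesBinding}, and Hassan and Rzymowski \cite{HassanRzymowski}. The last two
papers allow the right-hand side to jump upwards in the state variable, whereas a DC function produces jumps of both
signs. Here both are covered by the two-sided condition \eqref{Goal}. It permits sliding along a valley, where
$\sigma^+ \le \sigma^-$, and forbids running along a ridge, where $\sigma^+ > \sigma^-$.
\end{remark}

\subsection{Almost Every Initial Point}

The previous proof relies on the order of the real line. In higher dimensions we use a volume estimate instead. For a
convex function $c$ the distributional Laplacian $\Delta c$ is a nonnegative Radon measure, and we need the following
standard bound.

\begin{lemma} \label{Lemma_Oscillation}
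There is a constant $C$, depending only on $n$, such that for every convex $c \colon \mathbb{R}^n \to \mathbb{R}$ and
every ball $B(x, \rho)$ one has
$$
  \diam \bigcup_{z \in B(x, \rho)} \partial c(z) \le C \rho^{1 - n} \Delta c\big( B(x, 3 \rho) \big).
$$
\end{lemma}

\begin{proof}
After a translation, a rescaling and the subtraction of an affine function, we may assume that $x = 0$, $\rho = 1$ and
$c \ge c(0) = 0$. The mean $m(s)$ of $c$ over the sphere of radius $s$ is convex and nondecreasing, and $m(0) = 0$. By
the Gauss--Green formula its right derivative $m'_+(s)$ equals $\Delta c(B(0, s))$ divided by the area of this sphere.
Therefore $m(3) \le 3 m'_+(3) \le C' \Delta c(B(0, 3))$.

For $|z| \le 2$ the value $c(z)$ does not exceed the mean of $c$ over $B(z, 1)$, which is at most $3^n m(3)$. Hence for
$|z| \le 1$ and any nonzero $v \in \partial c(z)$ one has $|v| \le c(z + v / |v|) - c(z) \le 3^n m(3)$.
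\end{proof}

For a compact set $Q$ denote $Q_\rho = Q + B(0, \rho)$.

\begin{theorem} \label{Thrm_AlmostEvery}
Let $f = f_1 - f_2$ be a DC function on $\mathbb{R}^n$, let $\mu = \Delta f_1 + \Delta f_2$, and let $Q$ be a compact
set. Let $L > 0$ be such that $|v_1| + |v_2| \le L$ for all $v_i \in \partial f_i(x)$ and $x \in Q_2$. Then for every
$\tau \in (0, 1/L]$ there is a Borel set $E \subset Q$ with
\begin{equation} \label{MeasureBound}
  \meas E \le C_n \, \mu(Q_2) \, \tau,
\end{equation}
where $C_n$ depends only on $n$, such that the following statements hold for every $x_0 \in Q \setminus E$:
\begin{enumerate}
\item the relaxed inclusion \eqref{Relaxed} has exactly one solution $x(\cdot)$ on $[0, \tau]$ with $x(0) = x_0$;
\item the functions $f_1$ and $f_2$ are differentiable at $x(t)$ for a.e. $t \in [0, \tau]$;
\item $x(\cdot)$ is the unique steepest descent curve on $[0, \tau]$ starting at $x_0$.
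\end{enumerate}
In particular, these statements hold for a.e. $x_0 \in \mathbb{R}^n$ with some $\tau = \tau(x_0) > 0$.
\end{theorem}

\begin{proof}
Let $0 < r \le 1/9$. Let $f^r$ be the convolution of $f$ with a standard mollifier supported in $B(0, r)$, and let
$X_r(t, x)$ be the flow of the vector field $- \nabla f^r$. Trajectories of this flow and solutions of \eqref{Relaxed}
that start in $Q$ exist on $[0, \tau]$ and stay in $Q_1$.

Put $m_r(x) = r^{-n} \mu(B(x, 9r))$. The vector $\nabla f^r(x)$ is an average of $\nabla f_1 - \nabla f_2$ over
$B(x, r)$. By Lemma~\ref{Lemma_Oscillation} there is a constant $C$, depending only on $n$, such that for all $x$, all
$z \in B(x, 3r)$ and all $p \in [\mathscr{D} f(z)]^+$
\begin{gather}
  |\Delta f^r(x)| \le C m_r(x), \label{EstLaplace} \\
  |p - \nabla f^r(x)| \le C r m_r(x), \qquad
  \diam \partial f_1(z) + \diam \partial f_2(z) \le C r m_r(x). \label{EstOsc}
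\end{gather}
Define
$$
  I_r(t, x) = C \int_0^t m_r(X_r(s, x)) \, ds, \qquad E_r = \{ x \in Q \mid I_r(\tau, x) \ge 1 \}.
$$

Let us estimate the measure of $E_r$. By Liouville's formula and \eqref{EstLaplace}, the Jacobian determinant of the
injective mapping $X_r(t, \cdot)$ is at least $1/e$ on the set $A_t = \{ x \in Q \mid I_r(t, x) < 1 \}$. Therefore
\begin{align*}
  \meas E_r &\le \int_Q \min\{ I_r(\tau, x), 1 \} \, dx = C \int_0^\tau \int_{A_t} m_r(X_r(t, x)) \, dx \, dt \\
  &\le e C \tau \int_{Q_1} m_r(z) \, dz \le C_n \, \mu(Q_2) \, \tau,
\end{align*}
where the last inequality follows from Fubini's theorem. Note that this bound does not depend on $r$.

Now let $x_0 \in Q \setminus E_r$. Let $x(\cdot)$ be any absolutely continuous curve with $x(0) = x_0$ such that for a.e.
$t \in [0, \tau]$
\begin{equation} \label{Perturbed}
  - \dot{x}(t) \in [\mathscr{D} f(z)]^+ \quad \text{for some } z \in B(x(t), r).
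\end{equation}
As long as the distance between $x(t)$ and $X_r(t, x_0)$ is at most $2r$, by \eqref{EstOsc} it grows at a rate not
exceeding $C r m_r(X_r(t, x_0))$. So it is at most $r I_r(t, x_0) < r$, and it never reaches $2r$. Together with the
second inequality in \eqref{EstOsc}, this gives
\begin{equation} \label{Tube}
  \max_{t \in [0, \tau]} |x(t) - X_r(t, x_0)| < r, \qquad
  \int_0^\tau \sum_{i = 1}^2 \diam \partial f_i(x(t)) \, dt < r.
\end{equation}

Let $E$ be the set of points that belong to $E_{1/k}$ for all sufficiently large integers $k$. By Fatou's lemma $E$
satisfies \eqref{MeasureBound}. If $x_0 \in Q \setminus E$, then there are arbitrarily small $r$ for which \eqref{Tube}
holds for all solutions of \eqref{Relaxed} starting at $x_0$. The first inequality in \eqref{Tube} shows that these
solutions coincide. The second one shows that $\partial f_1(x(t))$ and $\partial f_2(x(t))$ are singletons for a.e. $t$.
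At such times \eqref{Relaxed} is equivalent to \eqref{DescentIneq}, which proves statement~3. The last assertion of the
theorem follows by letting $\tau \to 0$ in \eqref{MeasureBound}.
\end{proof}

\begin{remark}
The proof also gives a rate of convergence for the subgradient method
$x_{k + 1} \in x_k - \delta [\mathscr{D} f(x_k)]^+$ with step $\delta \le 1/(9L)$. On $[0, \tau]$ its polygonal
interpolation satisfies \eqref{Perturbed} with $r = L \delta$. Hence for every $x_0 \in Q \setminus (E \cup E_r)$ it
stays within $2 L \delta$ of the steepest descent curve, whichever elements of the quasidifferential sums are chosen.
\end{remark}

\begin{remark}
The field $- \nabla f$ has locally bounded variation. Ambrosio's theory \cite{Ambrosio} does not apply to it, since its
divergence is a measure that may have singular parts of both signs. The idea of integrating local averages of the
derivative along trajectories comes from Crippa and De Lellis \cite{CrippaDeLellis}. It was used by Caravenna and Crippa
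\cite{CaravennaCrippa} to prove almost everywhere uniqueness of trajectories of $W^{1, p}$ fields with $p > n$. Such
uniqueness can fail for less integrable Sobolev fields \cite{BCDL}. Convexity enters our proof through
Lemma~\ref{Lemma_Oscillation}, which controls the oscillation on a whole ball by an $L^1$ quantity.
\end{remark}

\section{Nonexistence of Steepest Descent Curves}
\label{Sect_Nonexistence}

We now show that round peaks cannot be admitted in Theorem~\ref{Thrm_Plane}, that this theorem does not extend to higher
dimensions, and that the time interval in Theorem~\ref{Thrm_AlmostEvery} cannot be made global.

\subsection{A Concave Function of Two Variables}

In the following example a ridge spirals out of a round peak. Trajectories can leave the ridge on one side, and they
approach it on the other side without ever reaching it. So every solution of \eqref{Relaxed} that leaves the peak has to
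begin by running along the ridge.

\begin{theorem} \label{Thrm_Spiral}
There is a Lipschitz continuous convex function $G \colon \mathbb{R}^2 \to \mathbb{R}$ such that no steepest descent
curve of $- G$ starts at the origin.
\end{theorem}

\begin{proof}
Let $(r, \theta)$ be polar coordinates. For $0 < r < 1$ put
$$
  u = \ln r, \qquad \varepsilon = - \frac{1}{u}, \qquad \alpha = \theta + \ln \varepsilon.
$$
Then $d \varepsilon / du = \varepsilon^2$ and $\partial \alpha / \partial u = \varepsilon$. Let $\Psi$ be the
$2\pi$-periodic function that equals $\alpha (2 \pi - \alpha) / (2 \pi)$ on $[0, 2 \pi]$. Define functions of $u$ by
$$
  A = 1 + 2 \varepsilon, \qquad B = \frac{\varepsilon (A + A')}{1 + \varepsilon^2}.
$$
Note that $A' = 2 \varepsilon^2$, $B = \varepsilon + O(\varepsilon^2)$, $B' = \varepsilon^2 + O(\varepsilon^3)$, and
$A'', B'' = O(\varepsilon^3)$. Set $G(0) = 0$ and
$$
  G(r \xi(\theta)) = r H(u, \theta), \qquad H = A + B \Psi(\alpha).
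$$

Let us check that $G$ is convex near the origin. It is smooth away from the origin and the spiral
$\Sigma = \{ \alpha \in 2 \pi \mathbb{Z} \}$. In the basis $\xi(\theta), \xi'(\theta)$ one has
$$
  \nabla G = \begin{pmatrix} H + H_u \\ H_\theta \end{pmatrix}, \qquad
  \nabla^2 G = \frac{1}{r} \begin{pmatrix} H_u + H_{uu} & H_{u \theta} \\
  H_{u \theta} & H + H_u + H_{\theta \theta} \end{pmatrix}.
$$
Since $H_u = A' + B' \Psi + \varepsilon B \Psi'$, uniformly off $\Sigma$ one has
\begin{gather*}
  H_u + H_{uu} = \varepsilon^2 (2 + \Psi + \Psi') + O(\varepsilon^3), \qquad H_{u \theta} = O(\varepsilon^2), \\
  H + H_u + H_{\theta \theta} = 1 + O(\varepsilon).
\end{gather*}
As $\Psi \ge 0$ and $|\Psi'| \le 1$, for small $r$ the Hessian is positive definite, and so are its one-sided limits on
$\Sigma$. For $|\alpha| < 2 \pi$ one has $\Psi(\alpha) = |\alpha| - \alpha^2 / (2 \pi)$. Hence near a point of $\Sigma$
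the function $G$ is the maximum of two smooth convex functions whose gradients differ at that point.

Thus $G$ is locally convex on a small punctured disc. It is continuous at the origin, so it is convex on the whole disc.
It is also Lipschitz continuous there, and we extend it from this disc to a Lipschitz convex function on $\mathbb{R}^2$.
Note that $G'(0, h) = |h|$, so $G$ is differentiable neither at the origin nor on $\Sigma$.

Suppose that $x(\cdot)$ is a steepest descent curve of $- G$ with $x(0) = 0$. We restrict it to a short time interval. By
Proposition~\ref{Prp_Characterization}, $\partial G(x(t)) = \{ \dot{x}(t) \}$ for a.e. $t$. Hence for a.e. $t$ one has
$x(t) \notin \Sigma \cup \{ 0 \}$ and $\dot{r} = H + H_u = 1 + O(\varepsilon)$.

We may therefore take $u \in (- \infty, u_0]$ as the parameter on the curve. A continuous branch $\alpha(u)$ of $\alpha$
along the curve is locally Lipschitz, and $\alpha(u) \notin 2 \pi \mathbb{Z}$ for a.e. $u$. Let $\beta \in (0, 2 \pi)$ be
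the residue of $\alpha$ modulo $2 \pi$. The definition of $B$ gives
$$
  \frac{d \alpha}{du} = \varepsilon + \frac{H_\theta}{H + H_u}
  = \frac{B (1 + \varepsilon^2)(1 + \Psi') + \varepsilon (B + B') \Psi}{H + H_u}.
$$
Here $1 + \Psi' = (2 \pi - \beta) / \pi$ and $\Psi = \beta (2 \pi - \beta) / (2 \pi)$. So, after decreasing $u_0$, for
a.e. $u \le u_0$ one has
\begin{equation} \label{SpiralRate}
  \frac{\varepsilon}{4} (2 \pi - \beta) \le \frac{d \alpha}{du} \le \frac{\varepsilon}{2} (2 \pi - \beta).
\end{equation}
In particular, $\alpha$ is strictly increasing.

Choose $u_1 \le u_0$ and the branch of $\alpha$ so that $\alpha(u_1) \in (0, 2 \pi)$. For $u < u_1$, as long as
$\alpha(u) > 0$, one has $d \alpha / du \ge \varepsilon (2 \pi - \alpha(u_1)) / 4$. Since
$\int_{- \infty}^{u_1} \varepsilon \, du = + \infty$, there is $u_2 < u_1$ with $\alpha(u_2) = 0$.

On some interval $[u_3, u_2)$ one has $- 2 \pi < \alpha < 0$, and there $2 \pi - \beta = |\alpha|$. By
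\eqref{SpiralRate}, $(\ln |\alpha|)' \ge - \varepsilon / 2$ on this interval. So $|\alpha|$ is bounded away from zero on
it, which contradicts $\alpha(u_2) = 0$.
\end{proof}

\subsection{Functions of Three or More Variables}

A round peak can never be reached by descent. In $\mathbb{R}^3$ there are dead ends that can be reached, and they occur
already for piecewise smooth functions. We write points of $\mathbb{R}^3$ as $(s, w)$ with $w = (w_1, w_2)$.

For $k \ge 1$ divide the interval $[2^{-k}, 2^{-k + 1}]$ into three consecutive intervals $J_k^0$, $J_k^1$, $J_k^2$ of
equal length. Let $\chi_0, \chi_1, \chi_2$ be nonnegative $C^\infty$ functions on $\mathbb{R}$ such that $\chi_i$ is
positive exactly on the interiors of the intervals $J_k^i$, $k \ge 1$, and
\begin{equation} \label{Amplitudes}
  \int_{J_k^i} \chi_i \ge 3 \int_0^{2^{-k + 1}} \chi_0 \qquad (i = 1, 2, \ k \ge 1).
\end{equation}
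To construct them, take $\chi_1$ and $\chi_2$ to be rapidly convergent series of bump functions, and then choose the
amplitudes of the bumps of $\chi_0$ small enough. These properties are preserved if all three functions are multiplied by
the same positive constant.

Let $d_1 = (1, 2)$ and $d_2 = (-1, 1)$, and let $n_i$ be a unit vector orthogonal to $d_i$. Define
\begin{equation} \label{Gadget}
  \phi_0(s, w) = - \chi_0(s) \max\{ w_1, 0 \} + \chi_1(s) |\langle n_1, w \rangle| + \chi_2(s) |\langle n_2, w \rangle|.
\end{equation}

\begin{proposition} \label{Prp_DeadEnd}
No steepest descent curve of the piecewise smooth function $g(s, w) = - s + \phi_0(s, w)$ starts at the origin.
\end{proposition}

\begin{proof}
Suppose that $(s(t), w(t))$ is such a curve. Inequality \eqref{DescentIneq} with $h = (\pm 1, 0, 0)$ gives
$\dot{s} = 1 - \partial \phi_0 / \partial s$. After shortening the time interval we may assume that
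$1/2 \le \dot{s} \le 3/2$. Hence the curve crosses the intervals $J_k^i$ for all large $k$. Applying \eqref{DescentIneq}
with $h = (0, h_1, h_2)$, we find how $w$ moves.

While $s \in J_k^0$, for a.e. $t$ one has $w_1 \ne 0$ and $\dot{w}_2 = 0$. Moreover, $\dot{w}_1 = \chi_0(s)$ if
$w_1 > 0$, and $\dot{w}_1 = 0$ if $w_1 < 0$. So during this phase $w$ is shifted by a vector $(\mu_k, 0)$. Here
$\mu_k = 0$ if $w_1 < 0$ at the beginning of the phase, and $\mu_k > 0$ otherwise.

While $s \in J_k^i$ with $i = 1, 2$, the point $w$ moves orthogonally towards the line $\mathbb{R} d_i$ with speed
$\chi_i(s)$. If it reaches the line, it stays there. In particular, $|w|$ does not increase during these phases, and so
$|w(t)| \le 2 \int_0^{s(t)} \chi_0$ for all $t$. The distance that can be covered during such a phase is at least
$\frac{2}{3} \int_{J_k^i} \chi_i$. By \eqref{Amplitudes} the line is reached. Thus the phase replaces $w$ by its
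orthogonal projection $P_i w$ onto $\mathbb{R} d_i$.

Consequently, for all large $k$, at the moment when $s = 2^{-k}$ one has $w = \lambda_k d_2$ for some
$\lambda_k \in \mathbb{R}$, and $\lambda_k \to 0$. At this moment $w_1 = - \lambda_k$. Since
$P_2 P_1 d_2 = P_2 P_1 (1, 0) = d_2 / 10$, we obtain
$$
  \lambda_{k - 1} = \frac{\lambda_k + \mu_k}{10}, \qquad
  \mu_k = 0 \ \text{ if } \lambda_k > 0, \qquad \mu_k > 0 \ \text{ if } \lambda_k \le 0.
$$
It follows that $\lambda_k \ge 10^{-m} \lambda_{k + m}$ for all $m \ge 1$, so $\lambda_k \ge 0$. Then
$\lambda_{k - 1} > 0$, whether $\lambda_k$ is positive or zero. Hence $\lambda_k > 0$ and $\mu_k = 0$ for all large $k$.
But then $\lambda_{k + m} = 10^m \lambda_k \to + \infty$ as $m \to \infty$, which contradicts $\lambda_k \to 0$.
\end{proof}

In other words, the curve must step off the ridge at a given stage if it has not done so before, and it cannot do so
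twice. This is impossible because there is no first stage. We now arrange dead ends so that every curve runs into one.

\begin{theorem} \label{Thrm_Breakdown}
Let $n \ge 3$ and $\eta > 0$. There is a piecewise smooth function $\phi$ on $\mathbb{R}^n$, periodic in each variable
and Lipschitz continuous with constant $\eta$, such that the function $f(x) = - x_1 + \phi(x)$ has no steepest descent
curve of duration one.
\end{theorem}

\begin{proof}
We may assume that $n = 3$ and $\eta \le 1/2$. If $x(\cdot)$ is a steepest descent curve of $f$, then
$\lambda x(\cdot / \lambda)$ is a steepest descent curve of $\lambda f(\cdot / \lambda)$. So it suffices to construct $f$
whose steepest descent curves have uniformly bounded durations.

Let $S = \{ w \in \mathbb{R}^2 \mid |w_1| + |w_2| \le 1 \}$ and $\mathcal{S} = S + 3 \mathbb{Z}^2$. Let $V$ be the
$3 \mathbb{Z}^2$-periodic function that equals $|w_1| + |w_2| - 1$ on $S$ and vanishes outside $\mathcal{S}$. Let
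$\rho \ge 0$ be a $C^\infty$ function supported in $S$ and equal to $1$ near the origin. Let $\chi \ge 0$ be a $C^\infty$
function that is positive exactly on an interval $(- \ell, 0)$ and satisfies $\int \chi \ge 2$. Define
$$
  \Phi(s, w) = \chi(s) V(w) + \sum_{z \in \mathbb{Z}^2} \rho(w - 3z) \phi_0(s, w - 3z).
$$
This function is piecewise smooth, is smooth in $s$ for each fixed $w$, and vanishes for $s \notin (- \ell, 1)$. By taking
$\ell$ large we can make $\chi$ and $\chi'$ arbitrarily small. Multiplying $\chi_0, \chi_1, \chi_2$ by a small constant as
well, we make $\Phi$ Lipschitz continuous with constant $\eta$.

Choose $a_1, \ldots, a_N \in \mathbb{R}^2$ such that the sets $a_j + \mathcal{S}$ cover the plane, and extend the
sequence $\{ a_j \}$ to all $j \in \mathbb{Z}$ with period $N$. Put
$$
  \phi(s, w) = \sum_{j \in \mathbb{Z}} \Phi\big( s - j (\ell + 1), w - a_j \big).
$$
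The terms are supported in consecutive slabs of width $\ell + 1$, so $\phi$ has the required properties.

Let $(s(t), w(t))$ be a steepest descent curve of $f = - s + \phi$. As in Proposition~\ref{Prp_DeadEnd},
$1/2 \le \dot{s} \le 3/2$. We claim that if the curve crosses the whole $j$-th slab, then during the crossing $w$ is
constant and lies outside $a_j + \mathcal{S}$.

After a translation we may assume that $j = 0$ and $a_0 = 0$. By \eqref{DescentIneq}, $\dot{w} = 0$ for a.e. $t$ such
that $w \notin \mathcal{S}$. Hence $d(w(t), \mathcal{S})$ is constant during the crossing. If it is positive, the claim
holds. Otherwise $w(t)$ stays in one component of $\mathcal{S}$, say in $S$.

In the latter case, for a.e. $t$ with $- \ell < s < 0$ inequality \eqref{DescentIneq} gives
$\chi(s) V'(w, h) \ge - \langle \dot{w}, h \rangle$ for all $h \in \mathbb{R}^2$. Taking $h = - \dot{w}$, and also
$h = - w / |w|$ when $w \ne 0$, we obtain
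$$
  \chi(s) \frac{d}{dt} V(w) \le - |\dot{w}|^2, \qquad |\dot{w}| \ge \chi(s) \ \text{ if } w \ne 0.
$$
So $V(w(t))$ does not increase, and it decreases at a rate of at least $\chi(s(t))$ until $w = 0$. Since
$\int \chi(s(t)) \, dt \ge 4/3$ and $-1 \le V \le 0$, the curve arrives at the point $(0, 0)$. For $s \ge 0$ the function
$f$ coincides near this point with the function $g$ from Proposition~\ref{Prp_DeadEnd}. So the curve cannot be continued
beyond it. This contradiction proves the claim.

If the curve crossed $N$ consecutive slabs, then $w$ would be constant and would lie outside all the sets
$a_j + \mathcal{S}$, which is impossible. Hence its duration does not exceed $2 (N + 1)(\ell + 1)$.
\end{proof}

\section{Steepest Descent and Metric Regularity}
\label{Sect_MetricReg}

Let $F \colon \mathbb{R}^n \to \mathbb{R}^m$ have DC components. Then the residuals $\psi_y(x) = |F(x) - y|$ are DC
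functions. The mapping $F$ is \textit{metrically regular} near $\overline{x}$ with constant $K > 0$ if
\begin{equation} \label{MetricReg}
  d(x, F^{-1}(y)) \le K \psi_y(x)
\end{equation}
for all $(x, y)$ in a neighbourhood of $(\overline{x}, F(\overline{x}))$. By \cite[Theorem~1]{Dolgopolik}, this property
is characterized by a lower bound on the rate of steepest descent of $\psi_y$. We can now say when steepest descent
actually delivers the solution promised by \eqref{MetricReg}.

\begin{theorem} \label{Thrm_Equations}
Let $n \le 2$, and let $F \colon \mathbb{R}^n \to \mathbb{R}^m$ have DC components and be metrically regular near
$\overline{x}$ with constant $K$. Then for every $(x_0, y)$ sufficiently close to $(\overline{x}, F(\overline{x}))$ there
is a steepest descent curve of $\psi_y$ that starts at $x_0$ and reaches a solution of the equation $F(x) = y$ in time at
most $K^2 \psi_y(x_0)$, after travelling a distance of at most $K \psi_y(x_0)$.

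For every $n \ge 3$ there is a piecewise smooth function $F \colon \mathbb{R}^n \to \mathbb{R}$ with $F(0) = 0$, which is
metrically regular near the origin, such that for any $y < 0$ no steepest descent curve of $\psi_y$ starts at the origin.
\end{theorem}

\begin{proof}
For the first statement we may assume that $n = 2$. Choose $r > 0$ such that for every $x \in B(\overline{x}, 2r)$
inequality \eqref{MetricReg} holds at $(x, y')$ for all $y'$ close to $F(x)$. Let $x \in B(\overline{x}, 2r)$ and
$F(x) \ne y$. For small $\lambda > 0$ the points
$$
  y' = F(x) \pm \lambda \frac{y - F(x)}{\psi_y(x)}
$$
have preimages in $B(x, K \lambda)$, and at these preimages $\psi_y$ equals $\psi_y(x) \mp \lambda$. Hence
$|\nabla \psi_y|(x) \ge 1/K$, and $x$ is not a local maximum of $\psi_y$.

Let $x_0 \in B(\overline{x}, r)$ and $K \psi_y(x_0) < r$. If $F(x_0) = y$, take the constant curve. Otherwise
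Theorem~\ref{Thrm_Plane} provides a steepest descent curve of $\psi_y$ on $[0, + \infty)$ starting at $x_0$. As long as it
stays in $B(\overline{x}, 2r) \setminus F^{-1}(y)$, one has
$$
  \frac{d}{dt} \psi_y(x(t)) = - |\nabla \psi_y|(x(t)) \, |\dot{x}(t)|
  \le - \max\left\{ \frac{|\dot{x}(t)|}{K}, \frac{1}{K^2} \right\}.
$$
So the curve cannot leave $B(\overline{x}, 2r)$ before it reaches $F^{-1}(y)$, and both bounds follow by integration.

For the second statement let $F$ be the function $g$ from Proposition~\ref{Prp_DeadEnd}, regarded as a function of $n$
variables. Near the origin $\partial F / \partial s \le - 1/2$, so $F$ is metrically regular there with constant $2$. For
$y < 0$ one has $\psi_y = F - y$ near the origin, and it remains to apply Proposition~\ref{Prp_DeadEnd}.
\end{proof}

\begin{remark}
The function $g$ is strictly differentiable at the origin. The standard calculus rules applied to \eqref{Gadget} give it
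an outer semicontinuous quasidifferential mapping with $[\mathscr{D} g(0)]^+ = \{ (-1, 0, 0) \}$. Thus the equation
$g(x) = 0$ satisfies the constraint qualification q.d.-MFCQ of \cite{Dolgopolik} at the origin, and its quasidifferential
there is that of a linear equation. In dimension three, therefore, even this strongest form of first-order regularity
does not guarantee that steepest descent can be started.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ambrosio}
L.~Ambrosio. Transport equation and Cauchy problem for BV vector fields. \textit{Invent. Math.}, 158:227--260, 2004.

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \textit{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Birkh\"auser, Basel, 2nd edition, 2008.

\bibitem{AubinCellina}
J.-P. Aubin and A.~Cellina. \textit{Differential Inclusions}. Springer, Berlin, 1984.

\bibitem{BilesBinding}
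D.~C. Biles and P.~A. Binding. On Carath\'eodory's conditions for the initial value problem. \textit{Proc. Amer. Math.
Soc.}, 125:1371--1376, 1997.

\bibitem{BCC}
A.~Bressan, A.~Cellina, and G.~Colombo. Upper semicontinuous differential inclusions without convexity. \textit{Proc.
Amer. Math. Soc.}, 106:771--775, 1989.

\bibitem{Brezis}
H.~Br\'ezis. \textit{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, Amsterdam, 1973.

\bibitem{BCDL}
E.~Bru\'e, M.~Colombo, and C.~De~Lellis. Positive solutions of transport equations and classical nonuniqueness of
characteristic curves. \textit{Arch. Ration. Mech. Anal.}, 240:1055--1090, 2021.

\bibitem{CaravennaCrippa}
L.~Caravenna and G.~Crippa. A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity
for the continuity equation. \textit{Comm. Partial Differential Equations}, 46:1488--1520, 2021.

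\bibitem{CellinaStaicu}
A.~Cellina and V.~Staicu. On evolution equations having monotonicities of opposite sign. \textit{J. Differential
Equations}, 90:71--80, 1991.

\bibitem{CrippaDeLellis}
G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \textit{J. Reine Angew.
Math.}, 616:15--46, 2008.

\bibitem{DaniilidisSalas}
A.~Daniilidis and D.~Salas. Steepest geometric descent for regularized quasiconvex functions. arXiv:2310.01364.

\bibitem{DGMT}
E.~De~Giorgi, A.~Marino, and M.~Tosques. Problemi di evoluzione in spazi metrici e curve di massima pendenza.
\textit{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.}, 68:180--187, 1980.

\bibitem{DemRub}
V.~F. Demyanov and A.~M. Rubinov. \textit{Constructive Nonsmooth Analysis}. Peter Lang, Frankfurt am Main, 1995.

\bibitem{Dolgopolik}
M.~V. Dolgopolik. Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth mathematical
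programming problems. arXiv:1812.11567.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Curves of descent. \textit{SIAM J. Control Optim.}, 53:114--138, 2015.
arXiv:1212.1231.

\bibitem{Goodman}
G.~S. Goodman. Subfunctions and the initial-value problem for differential equations satisfying Carath\'eodory's
hypotheses. \textit{J. Differential Equations}, 7:232--242, 1970.

\bibitem{Hartman}
P.~Hartman. On functions representable as a difference of convex functions. \textit{Pacific J. Math.}, 9:707--713, 1959.

\bibitem{HassanRzymowski}
E.~R. Hassan and W.~Rzymowski. Extremal solutions of a discontinuous scalar differential equation. \textit{Nonlinear
Anal.}, 37:997--1017, 1999.

\bibitem{Ioffe}
A.~D. Ioffe. Metric regularity and subdifferential calculus. \textit{Russian Math. Surveys}, 55:501--558, 2000.

\bibitem{Rockafellar}
R.~T. Rockafellar. \textit{Convex Analysis}. Princeton University Press, Princeton, 1970.

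\bibitem{RossiSavare}
R.~Rossi and G.~Savar\'e. Gradient flows of non convex functionals in Hilbert spaces and applications. \textit{ESAIM
Control Optim. Calc. Var.}, 12:564--614, 2006.

\end{thebibliography}

\end{document}
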